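# SHARP WIDTHS FOR CERTIFIED ATTRIBUTION ON FINE REGULARIZATION MENUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A certificate for a deletion effect must cover every candidate that could win validation after the deletion. We determine how narrow it can be before any candidate is refitted. Our setting is a fine menu of ridge penalties for one smooth convex loss, a nondegenerate interior validation optimum, and a generic deletion of fraction $\tau\to0$. On every such instance, switch-aware attribution starts with an enclosure of width $\Theta(\tau)$, while the effect itself is $O(\tau)$. Under convexity and smoothness alone, no use of the same observations improves this order, however it conditions on winning. Given an $\alpha$-Hölder bound on the Hessian, the optimal width is $\Theta(\tau^{1+\alpha/2})$ if candidates are treated separately and $\Theta(\tau^{2/(2-\alpha)})$ if their common loss is used. A paired residual test attains the second rate. For logistic regression with suitable menus and tolerances, it needs no refinement where switch-aware attribution takes $\Theta(1/\tau)$ full Newton steps. The lower bounds concern local evaluations of the loss, not unrestricted access to the records.

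## 1 INTRODUCTION

Deleting training data moves every fit on a regularization path and can change which fit validation selects. Anonymous (2027) certifies the selected output with *switch-aware attribution* (SWA). The procedure starts each candidate at an influence approximation (Koh & Liang, 2017), encloses its score and output, and refines the candidates that can still win. Its enclosure is sharp for independent intervals. That work leaves open whether this sharpness survives when the candidates share a training loss. It also finds that conditioning on winning saves little, and its finite-data separation disappears under full Newton steps.

We ask how much any other certificate could obtain from the same observations. The difficulty is a square root. Near an interior optimum, the validation curve is quadratic. Influence starts have score errors of order $\tau^2$, so separate intervals locate the winner only to order $\tau$. Neighboring candidates, however, make almost the same error, and a common error does not affect their comparison.

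We show that this cancellation cannot be certified from convexity and smoothness. Under those assumptions, SWA's initial width has optimal order on every regular instance with a fine menu. A bound on Hessian variation changes the answer. We give a paired test that bounds differences of errors by differences of residuals. For logistic regression, it reduces the width to $O(\tau^2)$ plus the menu spacing. We then prove matching upper and lower bounds for three levels of information and every Hölder exponent in $[0,1]$. The resulting separation in refinement counts holds under full Newton steps.

## 2 THE COUNTERFACTUAL AND THE AVAILABLE INFORMATION

Let $f$ be the mean retained loss, $f_G$ the mean loss of the deleted group, and $\tau=|G|/n$. Both losses are convex and infinitely differentiable on $\mathbb R^p$, and $f$ has bounded second and third derivatives. Put $\phi=f_G-f$. For $\lambda$ in a compact interval $\Lambda\subset(0,\infty)$, define

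$$R_\lambda(\theta)=f(\theta)+\tfrac\lambda2\|\theta\|^2,\qquad \theta_\lambda=\arg\min R_\lambda,\qquad y_\lambda=\arg\min\,(R_\lambda+\tau\phi).$$

Thus $\theta_\lambda$ is the retained fit and $y_\lambda$ is the original fit. The influence start used by SWA is

$$x_\lambda=y_\lambda-\big[\nabla^2(R_\lambda+\tau\phi)(y_\lambda)\big]^{-1}\nabla R_\lambda(y_\lambda).\tag{1}$$

The menu is $\lambda_1,\dots,\lambda_K\in\Lambda$, with mesh $\delta=\max_{\lambda\in\Lambda}\min_h|\lambda-\lambda_h|$. A subscript $h$ stands for $\lambda_h$. The validation score $V$ is convex and infinitely differentiable, with a $\beta$-Lipschitz gradient. Write $v(\lambda)=V(\theta_\lambda)$ and $v_h=v(\lambda_h)$. Let $h_*$ minimize $v_h$ and let $h_0$ minimize $V(y_h)$, with ties resolved by menu order. For a linear output, the attribution is

$$\Delta_G=t^\top\theta_{h_*}-t^\top y_{h_0}.$$

The bank of original fits is exact, so the second term is known.

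We fix $f,f_G,V,t,\Lambda$ and let $\tau\to0$. Replicating the retained records realizes this limit. Positive constants $c,C$ may depend on the fixed objects and on the class parameters below. They never depend on $\tau$ or the menu. The symbol $\asymp$ denotes two-sided bounds with such constants.

**Definition 1** (Regular instance)**.** An instance is *regular* if the following conditions hold.

1. The curve $v$ has a unique minimizer $\lambda_*$ on $\Lambda$. It is interior, and $v''(\lambda_*)>0$.
2. Let $\theta_*$ and $\dot\theta_*$ be the fit and its $\lambda$-derivative at $\lambda_*$. Then $\nabla^2f(\theta_*)\succ0$, $d:=\nabla V(\theta_*)\ne0$, and $t^\top\dot\theta_*\ne0$.
3. Put $A=\nabla^2R_{\lambda_*}(\theta_*)$ and $u=-A^{-1}\nabla\phi(\theta_*)$. Neither $\nabla\phi(\theta_*)$ nor $m:=\nabla^2\phi(\theta_*)u+\frac12\nabla^3f(\theta_*)[u,u]$ is a multiple of $\theta_*$.

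The last condition says that the errors of the original fit and the influence start are not tangent to the retained path. For logistic regression, we absorb labels into signed features $z$ and use the loss $\ell(z^\top\theta)$, where $\ell(s)=\log(1+e^{-s})$.

**Proposition 2** (Regular logistic instances)**.** *For logistic regression with one deleted record $z$, conditions 1 and 2 imply condition 3 for Lebesgue-almost every $z$.*

*The following instance is regular. Retain equally many copies of $e_1,e_2,-e_2$, delete one additional $e_2$, validate on $e_1,e_1,-e_1,e_2$, and take $t=e_1$ and $\Lambda=[0.1,1]$. It has $|\Delta_G|\asymp\tau$ when $\tau$ is small and $\delta\le c\tau$.*

Appendix A gives the proof. It also shows that $|\Delta_G|\le C(\delta+\tau)$ on every regular instance.

**What a certificate knows.** For $0\le\alpha\le1$, let $\mathcal C_\alpha(M)$ be the class of convex $C^2$ losses satisfying

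$$\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le M\|\theta-\theta'\|^\alpha\qquad(\theta\ne\theta').$$

Every $M$-smooth convex $C^2$ loss belongs to $\mathcal C_0(M)$. We assume that the declared bound has some slack, so the true loss lies in $\mathcal C_\alpha(M')$ for some $M'<M$. For logistic features of norm at most one, $M'=1/4$ works for every $\alpha$.

A certificate knows $f_G,V,t,\tau$, the menu, and the class. It observes the retained loss at one of three levels.

- **I1.** The value and all derivatives at each original fit $y_h$.
- **I2.** The information in I1, and the value and gradient at each influence start $x_h$.
- **I3.** The information in I1, and the value and all derivatives at each $x_h$.

Our upper bounds use derivatives of order at most two. At $y_h$, the gradient and Hessian follow from the bank and the deleted records. The initial round of SWA uses only I2.

In the *shared model*, an alternative is one loss in $\mathcal C_\alpha(M)$ that reproduces all observations. In the *separate model*, each candidate may have its own loss in the class, which must reproduce the observations at that candidate's points. Every alternative has the same original fits, influence starts, and baseline. Let $W$ be the diameter of the set of attributions over all alternatives. This is the smallest possible width of a valid enclosure.

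## 3 A PAIRED CERTIFICATE FOR THE SELECTED OUTPUT

Let $\hat\theta_h$ be arbitrary approximations. Write $r_h=\nabla R_h(\hat\theta_h)$, $\eta_h=\|r_h\|/\lambda_h$, and $l_{hj}=|\lambda_h-\lambda_j|$. Define the computable quantities

$$\begin{aligned}
D_{hj}&=\max\Big\{\|\hat\theta_h-\hat\theta_j\|,\ l_{hj}(\|\hat\theta_j\|+\eta_j)/\lambda_h\Big\},\\
\zeta_{hj}&=\big[\|r_h-r_j\|+(l_{hj}+MD_{hj}^\alpha)\eta_j\big]/\lambda_h,\\
b_{hj}&=\big(\|\nabla V(\hat\theta_h)\|+\beta\eta_h\big)\zeta_{hj}+\beta D_{hj}\eta_j .
\end{aligned}$$

**Theorem 3** (Paired score bound)**.** *For every menu and every shared loss in $\mathcal C_\alpha(M)$,*

$$\big|(v_h-v_j)-\big(V(\hat\theta_h)-V(\hat\theta_j)\big)\big|\le b_{hj}.\tag{2}$$

Each residual is an averaged Hessian applied to the parameter error. Neighboring candidates average the same Hessian field over nearby segments, so close residuals imply close errors. Appendix B gives the calculation.

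The *paired certificate* has three steps.

1. Choose the active candidate $j$ with the smallest $V(\hat\theta_j)$.
2. Remove every $h$ with $V(\hat\theta_h)-V(\hat\theta_j)>b_{hj}$.
3. Return the hull of the surviving intervals $t^\top\hat\theta_h\pm\|t\|\eta_h$, minus the baseline.

A removed candidate has $v_h>v_j$, so the winner survives under any tie rule. This safety statement does not require regularity. Given the residuals and the validation values and gradients, the test costs $O(p)$ operations per candidate and evaluates no Hessian.

**Proposition 4** (Width of the paired certificate)**.** *On a regular instance, suppose that the active candidates include $h_*$ and satisfy*

$$\|r_h\|\le\rho,\qquad\|r_h-r_j\|\le\rho\,|\lambda_h-\lambda_j|\tag{3}$$

*for some $\rho\le1$. Then the paired enclosure has width at most $C(\delta+\rho^{1/(2-\alpha)})$.*

The influence starts satisfy (3) with $\rho=O(\tau^2)$. After a fixed number $k$ of full Newton steps, it holds with $\rho=O(\tau^{2^{k+1}})$ (Lemma 7). The corresponding bound for separate residual intervals is $C(\delta+\sqrt\rho)$.

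## 4 SHARP WIDTHS AND THEIR COMPUTATIONAL CONSEQUENCES

**Theorem 5** (Optimal width on every regular instance)**.** *Fix a regular instance and $\alpha\in[0,1]$, and let $\gamma$ be the exponent in the table. For all sufficiently small $\tau$,*

$$W\le C(\delta+\tau^\gamma)\quad\text{for every menu},\qquad W\ge c\tau^\gamma\quad\text{whenever }\delta\le c\tau^\gamma .$$

| Information | Separate model | Shared model |
|---|---|---|
| I1: original fits only | $(1+\alpha)/2$ | $(1+\alpha)/2$ |
| I2: also residuals at the influence starts | $1+\alpha/2$ | $2/(2-\alpha)$ |
| I3: also all derivatives at the influence starts | $1+\alpha$ | $1+\alpha$ |

The paired certificate attains the shared I2 entry. For the matching lower bound, we change the curvature across the curve of influence starts while preserving the value and gradient along it. Over a distance $w$, the class permits a curvature change of order $w^\alpha$. The retained path lies at distance of order $\tau^2$ from that curve, so a score can fall by order $\tau^2w^\alpha$. This overcomes a validation deficit of order $w^2$ when $w^{2-\alpha}\le c\tau^2$. Appendices B and C prove all six entries.

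### 4.1 WHAT CONDITIONING CAN CONTRIBUTE

At $\alpha=0$, every I2 and I3 exponent equals one. SWA is valid for all convex losses, and its initial width is $O(\delta+\tau)$ by Appendix B.2. That width is therefore $\Theta(\tau)$ when $\delta\le c\tau$. Replacing its tangent halfspace by an exact validation sublevel set, pooling all residuals, or computing the full joint feasible set can improve only the constant.

At $\alpha=1$, the I2 exponent is $3/2$ for separate losses and $2$ for a shared loss. Reaching order $\tau^2$ from these observations thus requires both the Hessian bound and the coupling between candidates. Once both are used, observing every derivative at the influence starts gives no further improvement in order.

### 4.2 A SEPARATION UNDER FULL NEWTON STEPS

**Corollary 6** (Refinement counts)**.** *Fix a regular logistic instance with features of norm at most one, and set $M=1$. Let $\tau$ be sufficiently small, let the menu be a uniform grid on $\Lambda$ with $K\le\tau^{-2}$ points, and let the tolerance satisfy $C/K\le\varepsilon\le c\tau$.*

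1. *SWA with full Newton steps makes $\Theta(K\tau)$ refinements, with or without conditioning.*
2. *Suppose an algorithm receives I3, adaptively evaluates all derivatives at up to $N$ further points, and is $\varepsilon$-accurate with probability at least $2/3$ for every shared loss in $\mathcal C_0(M)$. Then $N=\Omega(K\tau)$.*
3. *The paired certificate with $\alpha=1$ stops without any refinement.*

For $K\asymp\tau^{-2}$, the counts are $\Theta(1/\tau)$ for SWA and zero for the paired certificate. Proposition 2 supplies an explicit sample with one deletion and a nonzero effect. The proof is in Appendix D.

## 5 RELATED WORK AND SCOPE

The selected-output target, the start (1), and the interval certificate come from Anonymous (2027). Its conditioning uses the ball–halfspace formula of Xiang et al. (2016). It derives a logistic Hessian-Lipschitz constant but does not use that constant in its certificate. Suzuki et al. (2014), Shibagaki et al. (2015), and Ndiaye et al. (2019) use a fit at one penalty to bound validation performance at others. Those bounds concern individual scores, whereas (2) controls the error of a score difference.

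Guo et al. (2020) bound the residual of a Newton deletion update through Hessian variation. Giordano et al. (2019) bound higher-order influence approximations, and Wilson et al. (2020) analyze selection by approximate cross-validation. Theorem 5 instead determines the smallest certifiable width for the reselected output.

Several ideas in our proofs are established. Moore & Lee (1994) race similar models by paired differences. Under quadratic growth, a minimizer moves by the square root of a uniform perturbation but only linearly in its Lipschitz constant (Bonnans & Shapiro, 2000). The quantity $W$ is a diameter of information, and hidden local perturbations are the standard way to bound it (Traub et al., 1988). Bachoc et al. (2021) prove instance-dependent bounds for certified Lipschitz optimization. Our contributions are the computable paired bound, the perturbation that preserves a whole curve of residuals, and the matching exponents.

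The width results are asymptotic and require a regular instance. The lower bounds also require a fine menu. Their alternatives are smooth convex losses that need not be logistic, so higher-derivative bounds or direct use of the records may give narrower enclosures. Constants deteriorate as the smallest penalty tends to zero. The saving in Corollary 6 is one synchronous round, and both procedures still evaluate $K$ initial residuals. We make no claim about measured running time.

## REFERENCES

Anonymous. Certified data attribution after model reselection. Submitted to *ICLR*, 2027.

F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In *NeurIPS*, 2021.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

R. Giordano, M. I. Jordan, and T. Broderick. A higher-order Swiss Army infinitesimal jackknife. arXiv:1907.12116, 2019.

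C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. In *ICML*, 2020.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. In *ICML*, 2017.

A. W. Moore and M. S. Lee. Efficient algorithms for minimizing cross validation error. In *ICML*, 1994.

E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. In *ICML*, 2019.

A. Shibagaki, Y. Suzuki, M. Karasuyama, and I. Takeuchi. Regularization path of cross-validation error lower bounds. arXiv:1502.02344, 2015.

Y. Suzuki, K. Ogawa, Y. Shinmura, and I. Takeuchi. An algorithmic framework for computing validation performance bounds by using suboptimal models. arXiv:1402.2148, 2014.

J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

A. Wilson, M. Kasy, and L. Mackey. Approximate cross-validation: Guarantees for model assessment and selection. In *AISTATS*, 2020.

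Z. J. Xiang, Y. Wang, and P. J. Ramadge. Screening tests for lasso problems. arXiv:1405.4897v2, 2016.

## A GEOMETRY OF A REGULAR INSTANCE

### A.1 THE RETAINED PATH

Condition 1 and compactness give

$$v(\lambda)-v(\lambda_*)\asymp(\lambda-\lambda_*)^2,\qquad d^\top\dot\theta_*=0.\tag{4}$$

Comparison with the menu value nearest $\lambda_*$ yields $|\lambda_{h_*}-\lambda_*|\le C\delta$. For $\rho\ge0$ and $\alpha\in[0,1]$, we also have

$$v(\lambda)\le v(\mu)+\rho|\lambda-\mu|^\alpha\quad\Longrightarrow\quad|\lambda-\lambda_*|\le C\big(|\mu-\lambda_*|+\rho^{1/(2-\alpha)}\big).\tag{5}$$

Indeed, if $w=|\lambda-\lambda_*|$ exceeds a large multiple of $|\mu-\lambda_*|$, then (4) gives $cw^2\le\rho(2w)^\alpha$.

Differentiating stationarity gives $\dot\theta_\lambda=-A_\lambda^{-1}\theta_\lambda$, where $A_\lambda=\nabla^2R_\lambda(\theta_\lambda)$. If one fit were zero, then $\nabla f(0)=0$ and every fit would be zero, contrary to condition 2. Hence the derivative of $\|\theta_\lambda\|^2$ is at most $-c$ throughout $\Lambda$. Together with condition 2, this gives

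$$\|\theta_\lambda-\theta_\mu\|\asymp|\lambda-\mu|,\qquad|t^\top(\theta_\lambda-\theta_*)|\asymp|\lambda-\lambda_*|\ \text{ for $\lambda$ near }\lambda_*.\tag{6}$$

In particular, the true selected output is within $C\delta$ of $t^\top\theta_*$.

### A.2 THE OBSERVED CURVES

**Lemma 7** (Smooth errors and separation)**.** *The following hold for small $\tau$.*

*(a) We have $y_\lambda=\theta_\lambda+\tau Y(\lambda,\tau)$ and $x_\lambda=\theta_\lambda+\tau^2X(\lambda,\tau)$, where $X$ and $Y$ are smooth up to $\tau=0$.*

*(b) For fixed $k\ge0$, the iterates obtained from $x_\lambda$ by $k$ full Newton steps satisfy (3) with $\rho=O(\tau^{2^{k+1}})$.*

*(c) There is $c_0>0$ such that, for all $\mu\in\Lambda$ and all $\lambda$ in a fixed neighborhood of $\lambda_*$,*

$$\|y_\mu-\theta_\lambda\|\ge2c_0\tau,\qquad\|x_\mu-\theta_\lambda\|\ge2c_0\tau^2.\tag{7}$$

*Proof.* The implicit function theorem makes $y_\lambda$, and hence $x_\lambda$, smooth in $(\lambda,\tau)$. Put $e=y_\lambda-\theta_\lambda$, so that $e=-\tau A_\lambda^{-1}\nabla\phi(\theta_\lambda)+O(\tau^2)$. Expanding $\nabla R_\lambda(\theta_\lambda)=0$ about $y_\lambda$ gives

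$$\nabla R_\lambda(y_\lambda)=\nabla^2R_\lambda(y_\lambda)e-\tfrac12\nabla^3f(\theta_\lambda)[e,e]+O(\tau^3).$$

Substitution in (1) yields

$$x_\lambda-\theta_\lambda=A_\lambda^{-1}\Big(\tau\nabla^2\phi(\theta_\lambda)e+\tfrac12\nabla^3f(\theta_\lambda)[e,e]\Big)+O(\tau^3).$$

By Taylor's formula, a smooth function that is $O(\tau^i)$ equals $\tau^i$ times a smooth function. This proves (a), with $Y(\lambda_*,0)=u$ and $X(\lambda_*,0)=A^{-1}m$.

A full Newton step depends smoothly on its starting point and on $\lambda$, and it squares the error up to a constant. The residual after $k$ steps is therefore $\tau^{2^{k+1}}$ times a smooth function. This proves (b).

Since $\dot\theta_*=-A^{-1}\theta_*$, condition 3 says that neither $Y(\lambda_*,0)$ nor $X(\lambda_*,0)$ belongs to $\mathbb R\dot\theta_*$. Suppose $\|x_\mu-\theta_\lambda\|\le\tau^2$. Then (6) gives $|\mu-\lambda|\le C\tau^2$, and

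$$x_\mu-\theta_\lambda=(\mu-\lambda)\dot\theta_\lambda+\tau^2X(\lambda,0)+O(\tau^3).$$

Near $\lambda_*$, the component orthogonal to $\dot\theta_\lambda$ has norm at least $c\tau^2$. The same argument with $\tau$ and $Y$ proves the first inequality in (7). □

By (a), the function $V(y_\lambda)-v(\lambda)$ is $C\tau$-Lipschitz. Thus $v_{h_0}\le v_{h_*}+C\tau|\lambda_{h_0}-\lambda_{h_*}|$. Applying (5) with exponent one gives $|\lambda_{h_0}-\lambda_*|\le C(\delta+\tau)$, and hence $|\Delta_G|\le C(\delta+\tau)$.

### A.3 PROOF OF PROPOSITION 2

The nonzero vectors $d$ and $\dot\theta_*$ are orthogonal, so $p\ge2$. Choose a unit vector $b\perp\theta_*$. Since

$$\nabla\phi(\theta_*)=\ell'(z^\top\theta_*)z+\lambda_*\theta_*,$$

we have $b^\top\nabla\phi(\theta_*)\ne0$ whenever $b^\top z\ne0$.

The function $z\mapsto b^\top m$ is real analytic. At $z=sb$, as $s\to\infty$,

$$u=\tfrac s2A^{-1}b+O(1),\qquad\nabla^2\phi(\theta_*)=\tfrac{s^2}4bb^\top+O(1),\qquad b^\top m=\tfrac{s^3}8b^\top A^{-1}b+O(s^2).$$

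It is therefore not identically zero, and its zero set has measure zero. This proves the first claim.

In the explicit instance, all objectives separate across coordinates. The retained fit is $(\vartheta_\lambda,0)$, where $3\lambda\vartheta_\lambda(1+e^{\vartheta_\lambda})=1$. Its first coordinate has a strictly negative derivative. The first-coordinate part of $V$ has positive second derivative and is minimized at $\log2$. Hence $\lambda_*=1/(9\log2)$ and $d=-e_2/8$. The retained features span $\mathbb R^2$, so conditions 1 and 2 hold.

The second coordinates of $\nabla\phi(\theta_*)$, $u$, and $m$ are, respectively,

$$-\tfrac12,\qquad\frac1{2\lambda_*+1/3},\qquad\Big(\frac14-\frac16\Big)\frac1{2\lambda_*+1/3}.$$

All are nonzero, so condition 3 holds.

The curve $V(y_\lambda)$ converges to $v$ in $C^2$. For small $\tau$, it has a unique minimizer near $\lambda_*$ with uniform quadratic growth. There,

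$$\partial_1V\,\dot y_{\lambda,1}=-\partial_2V\,\dot y_{\lambda,2}.$$

We have $y_{\lambda,2}=\tau/(2\lambda+1/3)+O(\tau^2)$ in $C^1$, so the right side has magnitude of order $\tau$. Also $|\dot y_{\lambda,1}|\asymp1$ and $|\partial_1V|\asymp|y_{\lambda,1}-\log2|$. Thus $|y_{\lambda,1}-\log2|\asymp\tau$ at that minimizer. Restricting both selections to the menu changes their outputs by $O(\delta)$, which proves the last claim. □

## B UPPER BOUNDS

### B.1 THE PAIRED CERTIFICATE

*Proof of Theorem 3.* Put $e_h=\hat\theta_h-\theta_h$. Strong convexity gives $\|e_h\|\le\eta_h$. Since $\nabla R_h(\theta_j)=(\lambda_h-\lambda_j)\theta_j$, it also gives

$$\|\theta_h-\theta_j\|\le l_{hj}\|\theta_j\|/\lambda_h\le D_{hj}.$$

The points $\theta_h+se_h$ and $\theta_j+se_j$ are therefore within $D_{hj}$ for every $s\in[0,1]$. Define

$$H_h=\int_0^1\nabla^2f(\theta_h+se_h)\,ds,\qquad d_h=\int_0^1\nabla V(\theta_h+se_h)\,ds.$$

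Then $H_h\succeq0$, $\|H_h-H_j\|\le MD_{hj}^\alpha$, and $\|d_h-d_j\|\le\beta D_{hj}$. Subtracting the identities $r_h=(H_h+\lambda_hI)e_h$ gives

$$(H_h+\lambda_hI)(e_h-e_j)=r_h-r_j-\big(H_h-H_j+(\lambda_h-\lambda_j)I\big)e_j.$$

Hence $\|e_h-e_j\|\le\zeta_{hj}$. Finally, $V(\hat\theta_h)-v_h=d_h^\top e_h$, and

$$d_h^\top e_h-d_j^\top e_j=d_h^\top(e_h-e_j)+(d_h-d_j)^\top e_j.$$

The bound $\|d_h\|\le\|\nabla V(\hat\theta_h)\|+\beta\eta_h$ now proves (2). □

*Proof of Proposition 4.* By (3), the approximations are bounded. Moreover,

$$\nabla R_h(\hat\theta_h)-\nabla R_h(\hat\theta_j)=r_h-r_j-(\lambda_h-\lambda_j)\hat\theta_j,$$

so strong convexity gives $\|\hat\theta_h-\hat\theta_j\|\le Cl_{hj}$. Thus $D_{hj}\le Cl_{hj}$ and $b_{hj}\le C\rho\,l_{hj}^\alpha$.

The choice of $j$ and (2) imply $v_j\le v_{h_*}+b_{jh_*}$. Every survivor satisfies $v_h\le v_j+2b_{hj}$. Two applications of (5) give

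$$|\lambda_h-\lambda_*|\le C(\delta+\rho^{1/(2-\alpha)}).$$

The true outputs are Lipschitz in $\lambda$. Their intervals add at most $C\rho\le C\rho^{1/(2-\alpha)}$ to the width. □

### B.2 UPPER BOUNDS IN THEOREM 5

Proposition 4 and Lemma 7(b) prove the shared I2 entry.

For the other entries, we use the interval rule of Anonymous (2027). It keeps each candidate whose lower score bound is at most the smallest upper score bound. Suppose all score and output intervals have width $O(\rho)$, with $\rho\le1$. A survivor then has $v_h\le v_{h_*}+C\rho$. By (5) with exponent zero,

$$|\lambda_h-\lambda_*|\le C(\delta+\sqrt\rho),\qquad\text{enclosure width}\le C(\delta+\sqrt\rho).\tag{8}$$

Any valid parameter balls of radius $O(\rho)$ supply such intervals. For SWA at the influence starts, $\rho=\tau^2$.

Suppose the gradient is known at $x$ and the Hessian at $y$. Put $\eta=\|\nabla R_h(x)\|/\lambda_h$ and $x^+=x-\nabla^2R_h(y)^{-1}\nabla R_h(x)$. Then $\|x^+-x\|\le\eta$ and

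$$\nabla R_h(x^+)=\int_0^1\big[\nabla^2f(x+s(x^+-x))-\nabla^2f(y)\big](x^+-x)\,ds.$$

Consequently,

$$\|x^+-\theta_h\|\le M(\|x-y\|+\eta)^\alpha\,\eta/\lambda_h .$$

This ball is valid in the separate model, and therefore also in the shared model. Take $(x,y)=(y_h,y_h)$ for I1, $(x_h,y_h)$ for I2, and $(x_h,x_h)$ for I3. By Lemma 7(a), the radii are $O(\tau^{1+\alpha})$, $O(\tau^{2+\alpha})$, and $O(\tau^{2+2\alpha})$. Equation (8) gives the remaining upper bounds. □

## C LOWER BOUNDS

### C.1 LOCAL PERTURBATIONS

Fix a smooth cutoff $\chi$ that is supported in the open unit ball and equals one on the ball of radius $1/2$. For $\nu\ne0$, let $Q_\nu$ be $\|d\|$ times the reflection exchanging $\nu/\|\nu\|$ and $d/\|d\|$. Use the identity if these unit vectors coincide. Then $Q_\nu$ is symmetric, $\|Q_\nu\|=\|d\|$, and $Q_\nu\nu=\|\nu\|d$.

All our perturbations have the form

$$\psi(\theta)=\kappa a^\alpha\,\chi\Big(\frac{\theta-\theta^\circ}a\Big)\,q(\theta),\qquad\|\nabla^iq\|\le C_0a^{2-i}\ \text{ on }B(\theta^\circ,a),\quad0\le i\le3.\tag{9}$$

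Here $a\le1$, and $C_0$ depends only on the instance. Tildes denote fits and scores for $f+\psi$.

**Lemma 8** (Response to a perturbation)**.** *There are $\kappa>0$ and a ball $U$ around $\theta_*$ such that the following hold whenever $B(\theta^\circ,a)\subset U$.*

*(a) We have $f+\psi\in\mathcal C_\alpha(M)$ and $\|\nabla^2\psi\|\le Ca^\alpha$.*

*(b) We have $\|\tilde\theta_\lambda-\theta_\lambda\|\le C\|\nabla\psi(\theta_\lambda)\|$. If $\tilde\theta_\lambda\ne\theta_\lambda$, then $\tilde\theta_\lambda\in B(\theta^\circ,a)$.*

*(c) Suppose $\nabla\psi(\theta_\lambda)=\sigma d'$ with $\sigma>0$. If $\sigma$, $|\lambda-\lambda_*|$, and $\|d'-d\|$ are below a fixed constant, then $\tilde v(\lambda)\le v(\lambda)-c\sigma$.*

*Proof.* The product rule gives $\|\nabla^2\psi\|\le C\kappa a^\alpha$ and $\|\nabla^3\psi\|\le C\kappa a^{\alpha-1}$. Therefore

$$\|\nabla^2\psi(\theta)-\nabla^2\psi(\theta')\|\le C\kappa a^\alpha\min\{1,\|\theta-\theta'\|/a\}\le C\kappa\|\theta-\theta'\|^\alpha.$$

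Choose $U$ so that $\nabla^2f\succeq cI$ on it. A small $\kappa$ then preserves convexity and uses less than the slack $M-M'$. This proves (a).

The perturbed objective is $\lambda$-strongly convex and has gradient $\nabla\psi(\theta_\lambda)$ at $\theta_\lambda$. This gives the inequality in (b). A perturbed fit outside the support of $\psi$ is stationary for $R_\lambda$, so it equals $\theta_\lambda$.

For (c), average the perturbed objective's Hessian and the validation gradient over the segment between the two fits. Call these averages $\bar A$ and $\bar d$. Then

$$\tilde v(\lambda)-v(\lambda)=-\sigma\,\bar d^\top\bar A^{-1}d'.$$

Both $\|\bar A-A\|$ and $\|\bar d-d\|$ are at most $C(\kappa+\sigma+|\lambda-\lambda_*|)$. Since $d^\top A^{-1}d>0$, the claim follows after decreasing $\kappa$ if necessary. □

**Lemma 9** (A displaced winner)**.** *There are $c_1,C_1>0$ with the following property for small $w$. Suppose $\delta\le c_1w$, and choose any menu value with $w\le\lambda_h-\lambda_*\le2w$. Let $\psi$ be centered at $\theta_h$ and satisfy Lemma 8(c) at $\lambda_h$, with $\sigma\ge C_1w^2$. The selected output changes by at least $cw$ in either of these cases:*

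- *$\psi$ is added to the shared loss, and $a\le c_1w$;*
- *$\psi$ is added only to candidate $h$'s loss, and $\sigma\le c_1w$.*

*Proof.* Such a menu value exists when $c_1\le1/2$. For large $C_1$, (4) and Lemma 8(c) give $\tilde v_h<v(\lambda_*)$. Hence no unchanged candidate wins.

By Lemma 8(b), the new winning fit is within $a$ of $\theta_h$ in the first case and within $C\sigma$ in the second. Equation (6) gives $|t^\top(\theta_h-\theta_*)|\ge cw$. The unperturbed selected output is within $C\delta$ of $t^\top\theta_*$. A small $c_1$ completes the proof. □

We may assume $c_1\le c_0$. In the applications of Lemma 9, we take $w=\epsilon\tau^\gamma$, where $\epsilon\le1$ is a small constant chosen after $c_0,c_1,C_1,\kappa$. We then take $\tau$ small. A shared alternative is also a separate alternative, and an alternative that preserves I3 also preserves I2.

### C.2 LEVELS I1 AND I3 WITH $\alpha<1$

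Put $\rho=\tau$ for I1 and $\rho=\tau^2$ for I3, and let $a=c_0\rho$. By (7), a ball of radius $a$ around a retained fit near $\theta_*$ contains no observed point. A perturbation supported there preserves all observations.

In (9), take $\theta^\circ=\theta_h$ and $q(\theta)=a\,d^\top(\theta-\theta_h)$. Then $\nabla\psi(\theta_h)=\sigma d$ with $\sigma=\kappa a^{1+\alpha}$. Let $w=\epsilon\rho^{(1+\alpha)/2}$. A small $\epsilon$ gives $\sigma\ge C_1w^2$. Since $\alpha<1$, we also have $a\le c_1w$ for small $\tau$. Lemma 9 gives $W\ge c\rho^{(1+\alpha)/2}$ in the shared model.

### C.3 LEVELS I1 AND I3 WITH $\alpha=1$

Keep $\rho$ and $a$ from C.2. Center the perturbation at $\theta_*$ and take

$$q(\theta)=\tfrac12(\theta-\theta_*)^\top Q_{\dot\theta_*}(\theta-\theta_*).$$

All observations are again preserved. Write $\xi=\lambda-\lambda_*$. Since $\nabla\psi(\theta_*)=0$, Lemma 8(a) and (b) give $\|\tilde\theta_\lambda-\theta_\lambda\|\le Ca|\xi|$. Thus, throughout $\Lambda$,

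$$\tilde v(\lambda)-v(\lambda_*)\ge c\xi^2-Ca|\xi|.\tag{10}$$

For $0<\xi\le ca$, the cutoff equals one near $\theta_\lambda$, so

$$\nabla\psi(\theta_\lambda)=\kappa a\xi\|\dot\theta_*\|\,(d+O(\xi)).$$

Lemma 8(c) gives $\tilde v(\lambda)-v(\lambda_*)\le C\xi^2-ca\xi$. If $\delta\le\epsilon a/2$, some menu value has $\xi\in[\epsilon a,2\epsilon a]$. For small $\epsilon$, its score is at most $v(\lambda_*)-c'a^2$.

By (10), the new winner must then satisfy $|\xi|\asymp a$. Its fit is within $O(a^2)$ of the unperturbed path point. By (6), the selected output changes by at least $ca-Ca^2-C\delta$. Hence $W\ge c\rho$ when $\delta\le c\rho$.

The case $\rho=\tau^2$ also proves the shared I2 entry at $\alpha=1$.

### C.4 LEVEL I2 IN THE SEPARATE MODEL

Let $w=\epsilon\tau^{1+\alpha/2}$, $a=c_0\tau$, and $\nu=\theta_h-x_h$. Lemma 7 gives $\|\nu\|\asymp\tau^2$. Take $\theta^\circ=\theta_h$ and

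$$q(\theta)=\tfrac12(\theta-x_h)^\top Q_\nu(\theta-x_h).$$

The bounds in (9) hold because $\|\nu\|\le a$ for small $\tau$. Add $\psi$ only to candidate $h$'s loss. It vanishes near $y_h$ by (7), and its value and gradient vanish at $x_h$.

We have $\nabla\psi(\theta_h)=\sigma d$ with $\sigma=\kappa a^\alpha\|\nu\|\asymp\tau^{2+\alpha}$. Choosing $\epsilon$ and then $\tau$ small gives $C_1w^2\le\sigma\le c_1w$. Lemma 9 yields $W\ge c\tau^{1+\alpha/2}$.

### C.5 LEVEL I2 IN THE SHARED MODEL WITH $\alpha<1$

The perturbation must now preserve the residual at every influence start inside its support. We first construct a map that vanishes on all of them.

On a fixed interval $J$ around $\lambda_*$, the function $\mu\mapsto\dot\theta_*^\top x_\mu$ has derivative at least $\|\dot\theta_*\|^2/2$ for small $\tau$. For $\theta$ in a fixed ball $U'$ around $\theta_*$, there is therefore a unique $\mu(\theta)\in J$ with $\dot\theta_*^\top x_{\mu(\theta)}=\dot\theta_*^\top\theta$. Define

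$$P(\theta)=\theta-x_{\mu(\theta)}.$$

By Lemma 7(a), the first three derivatives of $\mu$ and $P$ are bounded uniformly in $\tau$. After shrinking $U'$, (6) shows that $x_\lambda\in U'$ implies $\lambda\in J$. Hence $P$ vanishes at every influence start in $U'$.

Let $w=\epsilon\tau^{2/(2-\alpha)}$ and $a=c_1w$. Since $0\le\alpha<1$, we have $\tau^2\le a\le c_0\tau$ for small $\tau$. Put $\nu=P(\theta_h)$. Equation (7) gives $\|\nu\|\ge2c_0\tau^2$, while $P(x_h)=0$ gives $\|\nu\|\le C\tau^2$. Take $\theta^\circ=\theta_h$ and

$$q(\theta)=\tfrac12P(\theta)^\top Q_\nu P(\theta).$$

On $B(\theta_h,a)$, we have $\|P\|\le C(a+\tau^2)\le2Ca$. Thus $|q|\le Ca^2$, $\|\nabla q\|\le Ca$, and the next two derivatives are bounded. This verifies (9) with a constant independent of $\epsilon$.

The value and gradient of $\psi$ vanish wherever $P$ does, and also outside the support. They therefore vanish at every $x_j$. Since $a\le c_0\tau$, (7) shows that $\psi$ vanishes near every $y_j$. All I2 observations are preserved.

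The Jacobian of $P$ is $I-\dot x_{\mu(\theta)}\nabla\mu(\theta)^\top$. Consequently,

$$\nabla\psi(\theta_h)=\sigma d',\qquad\sigma=\kappa a^\alpha\|\nu\|,\qquad d'=d-\big(\dot x_{\mu(\theta_h)}^\top d\big)\nabla\mu(\theta_h).$$

As $\tau\to0$, the tangent $\dot x_{\mu(\theta_h)}$ tends to $\dot\theta_*$, which is orthogonal to $d$ by (4). Thus $d'\to d$. Finally,

$$\sigma/w^2\ge c\,\tau^2w^{\alpha-2}=c\,\epsilon^{\alpha-2}\ge C_1$$

for small $\epsilon$. Lemma 9 gives $W\ge c\tau^{2/(2-\alpha)}$. This completes the proof of Theorem 5. □

## D PROOF OF THE REFINEMENT SEPARATION

Here $\delta\asymp1/K\ge\tau^2$. The constants in the tolerance range can be chosen so that $K\tau$ exceeds any prescribed constant.

Proposition 4 gives the paired certificate width $O(1/K)$ at the influence starts. This is at most $2\varepsilon$, which proves claim 3.

For the other claims, apply C.2 with $\alpha=0$ and $\rho=\tau^2$. Then $w\asymp\tau$, and the window $[\lambda_*+w,\lambda_*+2w]$ contains $\Theta(K\tau)$ menu values. Each such $h$ has a shared alternative in $\mathcal C_0(M)$ with four properties:

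- It preserves I3.
- It differs from $f$ only in $B(\theta_h,c_0\tau^2)$.
- It has $V(\tilde\theta_h)<v(\lambda_*)$.
- It changes the attribution by more than $2\varepsilon$.

*Claim 1.* SWA is valid for these alternatives, so it cannot stop in its initial round. For each $h$ in the window, $\tilde\theta_h$ lies in the residual ball of $h$ and has a score below every upper score bound. Thus $h$ survives score and tie pruning. By convexity of $V$, the point $\tilde\theta_h$ also lies in the conditioning halfspace, so the conditional region is nonempty.

SWA therefore refines $\Omega(K\tau)$ candidates. By (8), it refines at most $O(K\tau)$. One full Newton step makes their residuals $O(\tau^4)$. Equation (8) then gives width $O(\delta+\tau^2)=O(1/K)$, and SWA stops.

*Claim 2.* By (6) and $K\le\tau^{-2}$, we can choose $N_0\ge cK\tau$ of the above balls that are pairwise disjoint. Suppose $N\le N_0/4$. When the algorithm runs on $f$, one of these balls is queried with probability at most $1/4$.

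Couple this run with the run on the corresponding alternative, using the same random bits. The runs agree unless that ball is queried. On the alternative, the estimate is therefore within $\varepsilon$ of the attribution for $f$ with probability at least $2/3-1/4>1/3$. Every such estimate is incorrect for the alternative. This contradicts the assumed success probability, so $N>N_0/4$. □
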